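# The Small-Noise Information Loss of Pairwise Marginalization Priors with Application to Visual Inertial SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-lag smoother (FLS) usually summarizes past measurements by a Gaussian in errors defined one variable at a time. The right invariant error gives the linearized system the correct nullspace. We ask whether this error, or any other per-variable error, can also give the correct posterior. Every such Gaussian is a product of pairwise factors, and we compute the least Kullback–Leibler divergence from the true posterior to all pairwise densities. The computation is in the limit where the noise vanishes, the relative state becomes a nondegenerate Gaussian, and the world frame keeps a fixed uncertainty on a bounded convex set. The answer is a convex program over closed 2-forms. For visual inertial SLAM, it is positive exactly when the skew part of a position cross-information block has a nonvertical axis. This happens for almost every geometry once landmarks seen in three frames are marginalized, and the loss can be arbitrarily large. With at least three states, the loss vanishes for every information matrix exactly when the Lie algebra of unobservable motions is abelian, two-dimensional, or three-dimensional and unimodular. Planar SLAM meets this condition, and visual inertial SLAM does not.

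## Introduction

Cameras and inertial measurement units (IMUs) do not observe absolute position or heading. A real-time estimator should therefore learn nothing about them. Marginalization puts this requirement at risk, because it replaces nonlinear factors by a fixed Gaussian prior.

Huai et al. (2021) showed that the right invariant error preserves the nullspace of a linearized FLS, provided that certain IMU Jacobians are approximated by identities. This is a first-order statement at the current estimate. The posterior, however, extends along the unobservable directions as far as the estimator has drifted, often much farther than the relative uncertainty inside the window. The marginalization prior should be correct over that whole region.

We show that the right invariant prior generally is not. One might then look for a better error, using another Lie group, redundant coordinates, or a learned map. This paper asks how well any such choice could do. A Gaussian in per-variable errors couples states only in pairs, and the cost of this restriction can be computed exactly.

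Our contributions hold in the small-noise regime of Assumption 1 below, with fixed world frame uncertainty.

- We find the limit of the least divergence from the posterior to all pairwise densities. The lower bound allows errors of any dimension, discontinuous errors, and errors tuned to the noise level. An explicit sequence of pairwise densities approaches it.
- For visual inertial SLAM, we give a test for positive loss that can be read from the information matrix. We also evaluate the loss for a widely unknown world frame, and show that it is unbounded over three-state problems.
- We classify the symmetry groups that never cause a loss. We also show that a local parameter, kept as a separate variable, can cause a loss although it does not affect the nullspace.

The main text states the results and works out an example. The supplementary material contains the proofs.

## Related Work

Most work on consistency concerns nullspaces. The remedies include first estimate Jacobians (Huang, Mourikis, and Roumeliotis 2010; Dong-Si and Mourikis 2011) and invariant errors (Barrau and Bonnabel 2016; Huai et al. 2021). Lisus, Cohen, and Forbes (2023) gave general requirements for sliding window filters, approximating the Jacobian of the prior by the identity. Song, Zhao, and Huang (2024) characterized the filter linearizations that maintain observability. Cohen, Korotkine, and Forbes (2026) analyzed anchored landmarks in filters. These results do not bound the distance between the reported density and the posterior.

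Other work models pose uncertainty by Gaussians in exponential coordinates, for one pose (Long et al. 2012) or for correlated poses (Mangelson et al. 2020). Graph sparsification fits a chosen family of factors to a marginal by minimizing a divergence (Carlevaris-Bianco and Eustice 2013; Mazuran, Burgard, and Tipaldi 2016). Our lower bound covers these joint Gaussian models and all sparsifications that use pairwise factors. Relative formulations (Sibley et al. 2009; Liu et al. 2018) express states in the frame of a reference state. Their priors can couple three states and thereby escape the bound. That remedy is known, and our result determines when it is necessary.

The divergence to pairwise models is studied in information geometry (Amari 2001; Schneidman et al. 2003). Its Gaussian form is related to covariance selection (Dempster 1972). Obtaining a Lie algebra cocycle by differentiating and antisymmetrizing goes back to van Est (1953). We also use the mean value theorem of Ásgeirsson (1937). To our knowledge, neither the limit computed here nor its consequence for marginalization has appeared before.

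## Methodology

We first formulate the posterior and the class of priors, then give the general loss, and finally specialize it to visual inertial SLAM.

### Formulation

**State variables.** Let $G$ be the Lie group of unobservable transformations, with Lie algebra $\mathfrak g$ of dimension $d$. A window contains $n\ge2$ states
$$x_i=g_i\cdot\bar x_i(s_i),$$
where $g_i\in G$, the vector $s_i$ collects the coordinates that $G$ leaves unchanged, and $\bar x_i(0)$ is the estimate. Let $q_i\in\mathbb R^d$ be smooth coordinates of $g_i$, with the identity at $0$.

For visual inertial SLAM, $q_i=(\psi_i,t_i)$ is a rotation $R_{\psi_i}$ about gravity followed by a translation $t_i\in\mathbb R^3$. Heading is treated as a real number. The vector $s_i$ contains roll, pitch, body velocity and biases.

At noise level $\sigma$, we use the coordinates
$$q=q_1,\qquad y_i=\frac{q_i-q_1}{\sigma},\qquad z_i=\frac{s_i}{\sigma},\qquad u=(y_2,\dots,y_n,z_1,\dots,z_n)\in\mathbb R^M .$$
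Thus $q$ locates the world frame and $u$ is the relative state.

**The posterior.** Let $\Lambda\succ0$ be the information matrix of $u$ at $q=0$. Invariance of the measurements determines it at every other $q$. Indeed, $\log(g_1^{-1}g_i)=\sigma\Theta(q)y_i+O(\sigma^2)$, where $\Theta=g^{-1}dg$. Hence
$$\Lambda(q)=T(q)^\top\Lambda\,T(q),\tag{1}$$
where $T(q)$ applies $\Theta(q)$ to each $y_i$ and fixes each $z_i$. For visual inertial SLAM, $\Theta=\operatorname{diag}(1,R_\psi^\top)$.

**Assumption 1.** The set $\Omega\ni0$ is bounded, open and convex, with closure inside the coordinate chart. The probability density $\rho$ on $\Omega$ is continuous and positive on $\bar\Omega$. The posterior $p_\sigma(q,u)$ vanishes for $q\notin\Omega$ and satisfies $p_\sigma\le Ce^{-c|u|}$ for fixed $c,C>0$. As $\sigma\to0$, it converges locally uniformly on $\Omega\times\mathbb R^M$ to
$$p(q,u)=\rho(q)\,\mathcal N\big(u;0,\Lambda(q)^{-1}\big).$$

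This is the Laplace approximation for the relative state, with $\rho$ describing the accumulated drift. In visual inertial SLAM, it holds with $p_\sigma=p$ if the coordinates $(\psi_i-\psi_1,\,R_{\psi_1}^\top(t_i-t_1),\,s_i)$ are $\mathcal N(0,\sigma^2\Lambda^{-1})$ and independent of $q_1\sim\rho$.

**Pairwise priors.** A probability density is *pairwise* if it has the form
$$\hat p=\exp\Big(-\sum_{i<j}f_{ij}(x_i,x_j)\Big),$$
with Borel functions $f_{ij}$ taking values in $(-\infty,\infty]$. The *loss* is
$$\mathcal L_\sigma=\inf_{\hat p\ \text{pairwise}}\mathrm{KL}(p_\sigma\,\|\,\hat p).$$

Take any per-variable errors $\eta_i=\eta(x_i,\bar x_i)$ and stack them in $\eta$. Every density of the form
$$\exp\big(-\tfrac12\eta^\top W\eta+w^\top\eta\big)\prod_i j_i(x_i)$$
is pairwise. The factors $j_i$ can contain changes of measure and the world frame prior. The method used to compute $W$ and $w$ is irrelevant. Thus $\mathcal L_\sigma$ bounds the divergence of the Gaussian reported with traditional, left invariant or right invariant errors, with or without first estimate Jacobians. Pose graphs are pairwise as well.

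### The Right Invariant Prior

Suppose the states have right invariant errors $\sigma(\delta\theta_i,\delta v_i,\delta p_i)$ on $SE_2(3)$. Translate the whole window by $t$, which changes no measurement. The position component of the logarithm is $J_l^{-1}(\sigma\delta\theta_i)(t+\sigma\delta p_i+O(\sigma^2))$, where $J_l$ is the left Jacobian of $SO(3)$. The errors therefore become
$$(0,0,t)+\sigma\big(\delta\theta_i,\ \delta v_i,\ \delta p_i+\tfrac12\,t\times\delta\theta_i\big)+O(\sigma^2).$$
The nullspace of the prior removes the common term $(0,0,t)$. It does not remove $\frac12t\times\delta\theta_i$ when the orientation errors differ. Since the weights scale as $\sigma^{-2}$, the prior cost generally depends on $t$ at order one, however small the noise.

### The Least Possible Loss

For a symmetric $M\times M$ matrix $K$, let $K_{ij}$ denote its $(y_i,y_j)$ block, and put
$$\omega_{ij}[K]=K_{ij}-K_{ij}^\top,\qquad 2\le i<j\le n .$$
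A matrix field $K(q)$ thus defines 2-forms in $q$. Call the field *admissible* if, near $\bar\Omega$, it is smooth and positive definite and each of these forms is closed:
$$\partial_a\omega^{bc}+\partial_b\omega^{ca}+\partial_c\omega^{ab}=0 .$$
The divergence between centered Gaussians with information matrices $\Lambda$ and $K$ is
$$D(\Lambda,K)=\tfrac12\big[\operatorname{tr}(\Lambda^{-1}K)-M-\log\det(\Lambda^{-1}K)\big].$$

**Theorem 1.** Under Assumption 1,
$$\lim_{\sigma\to0}\mathcal L_\sigma=V:=\inf_{K\ \text{admissible}}\int_\Omega\rho(q)\,D\big(\Lambda(q),K(q)\big)\,dq.\tag{2}$$
Moreover, $V=0$ if and only if every $\omega=\omega_{ij}[\Lambda]$ satisfies the cocycle identity
$$\omega([\xi,\zeta],\nu)+\omega([\zeta,\nu],\xi)+\omega([\nu,\xi],\zeta)=0\qquad\text{for all }\xi,\zeta,\nu\in\mathfrak g.\tag{3}$$

The geometric reason is as follows. The skew part of a cross-information block measures the flux of a 2-form through the triangle $q_1,q_i,q_j$. Pairwise factors can assign values only to the edges of that triangle. By Stokes' theorem, edges can reproduce the flux of a closed form, and the theorem shows that they can do no more.

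Terms involving three states remove the loss. The exponent $\frac12u^\top\Lambda(q_1)u$ of $p$ is a sum of such terms, and $\mathrm{KL}(p_\sigma\|p)\to0$ by dominated convergence. This is the prior anchored at the first state.

**Corollary 1.** Let $n\ge3$. Then $V=0$ for every $\Lambda\succ0$ if and only if $\mathfrak g$ is abelian, or $d\le2$, or $d=3$ and $\operatorname{tr}\operatorname{ad}_\xi=0$ for all $\xi$.

The groups $SE(2)$ of planar SLAM and $SO(3)$ of attitude estimation satisfy this condition. The visual inertial group, $SE(3)$ for stereo odometry, and $Sim(3)$ for monocular odometry do not.

### Application to Visual Inertial SLAM

Write the translation–translation part of $\omega_{ij}[K]$ as the cross product matrix $(b_{ij}[K])_\times$. Let $b[K]$ be the list of these vectors, with rotations acting on each entry.

Changing $t_i$ alone changes only the position of state $i$. Hence $b_{ij}[\Lambda]$ is the axis of the skew part of the ordinary position cross-information block, which a smoother already stores. Define
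$$\kappa(\beta)=\min\{D(\Lambda,K):K\succ0,\ b[K]=\beta\}.$$

**Theorem 2.** For visual inertial SLAM under Assumption 1, the following hold.

1. $V>0$ if and only if some $b_{ij}[\Lambda]$ is not parallel to gravity.
2. Let $\rho$ be the product of a heading density $\rho_0$ on $(-\Psi,\Psi)$ and the uniform density on $(-L,L)^3$, and write $V=V_L$. Then $V_L\le V_\infty$ for all $L$, and
$$\lim_{L\to\infty}V_L=V_\infty:=\min_\beta\int\rho_0(\psi)\,\kappa(R_\psi^\top\beta)\,d\psi.\tag{4}$$
3. If the heading is uniform on $(-\pi,\pi)$, then
$$V_\infty=\min\{D(\Lambda,K):K\succ0,\ \text{every }b_{ij}[K]\text{ is vertical}\}.\tag{5}$$

The true vectors $b_{ij}$ turn with the world frame, whereas a translation invariant pairwise prior must keep them fixed. When heading is completely unknown, the best choice discards their horizontal parts.

The function $\kappa$ is smooth and has its minimum $0$ at $b[\Lambda]$. Taking $\beta=b[\Lambda]$ in (4) gives $V_\infty=O(\mathbb E\psi^2)$ for fixed $\Lambda$. The unavoidable loss is therefore small when heading is well known, although part 1 shows that it remains positive.

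### Local Parameters

Anchored landmarks and sensor parameters do not affect the nullspace (Huai et al. 2021). They can affect the loss, even for two states in the plane.

**Proposition 1.** Add a separate variable $f$ on which $G$ does not act, centered at its estimate. Append $f/\sigma$ to $u$, retain Assumption 1, and allow factors between $f$ and any one state. If $\liminf_{\sigma\to0}\mathcal L_\sigma=0$, then each row of each cross-information block $\Lambda_{f y_j}$ vanishes on $[\mathfrak g,\mathfrak g]$.

In planar and visual inertial SLAM, $[\mathfrak g,\mathfrak g]$ consists of the horizontal translations. Any cross-information between $f$ and a relative horizontal position therefore forces a positive loss.

## Analytical Example

**One landmark in three frames.** Consider bearing measurements with isotropic noise. View $i$, with unit direction $n_i$ and range $r_i$, gives the landmark the information $W_i=(I-n_in_i^\top)/r_i^2$. Marginalizing the landmark contributes the position block
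$$-W_2(W_1+W_2+W_3)^{-1}W_3\tag{6}$$
between states 2 and 3.

Put the landmark at the origin and the cameras at unit range in a vertical plane, with lines of sight $60^\circ$ apart. Choose in-plane unit normals $m_i$ to these lines with $m_1+m_2+m_3=0$. The in-plane part of (6) is then $\frac13m_2m_3^\top$. Its skew part is nonzero and has a horizontal axis.

**Almost every geometry.** Now take three states, IMU factors between consecutive states, and priors on local coordinates, with $\Lambda\succ0$. Include any positive number of marginalized landmarks seen in all three frames.

An IMU factor depends on positions only through their difference, so its position cross block is symmetric. Thus $b_{23}[\Lambda]$ comes entirely from terms (6), and it is a rational function of the camera and landmark positions. Its horizontal part is nonzero when all landmarks are placed as above. It is therefore nonzero almost everywhere, and Theorem 2 gives $V>0$ for almost every geometry.

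**Unbounded loss.** Return to the single landmark, and suppose that the local coordinates are known. Add relative pose factors with information form $\frac\lambda3\sum_{i<j}|q_i-q_j|^2$, where $\lambda>0$. For uniform heading, we claim that
$$V_\infty\ \ge\ \frac12\log\frac{16(1+4\lambda)}{81\lambda}.\tag{7}$$
The bound exceeds $1.5$ nats at $\lambda=0.01$ and diverges as $\lambda\to0$.

To prove it, note that the in-plane translations decouple from the other coordinates. Modulo common translation, they form the space $Z\otimes\mathbb R^2$, where $Z\subset\mathbb R^3$ is the zero-sum plane. On this space the information matrix is $\lambda I+ee^\top$, with the unit vector $e=(m_1,m_2,m_3)/\sqrt3$.

Let $J$ and $J'$ be quarter turns of $Z$ and $\mathbb R^2$. The symmetric matrix $J\otimes J'$ has eigenvalues $1,1,-1,-1$. Since $\sum_im_im_i^\top=\frac32I$, the vector $e$ is a multiple of an orthogonal matrix when viewed as a $2\times2$ array. It is therefore an eigenvector, and we orient $J$ so that its eigenvalue is $1$.

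Regard $\Delta=(J\otimes J')/(3\lambda)$ as a covariance perturbation. In the coordinates $(y_2,y_3)$, its diagonal blocks vanish and its cross block is a multiple of $J'$. Hence $\operatorname{tr}(K\Delta)=0$ for every $K$ allowed in (5). Expanding $D((\Lambda^{-1}+\Delta)^{-1},K)\ge0$ gives
$$2D(\Lambda,K)\ge\log\det(I+\Lambda\Delta)=\log\Big[\Big(1+\frac{1+\lambda}{3\lambda}\Big)\cdot\frac43\cdot\Big(\frac23\Big)^2\Big],$$
which is (7).

## Conclusion

We determined the small-noise divergence from a window posterior to all pairwise densities, with the world frame uncertainty held fixed. In visual inertial SLAM, it is positive for almost every geometry of landmarks marginalized from three views. No per-variable error removes this loss, while a prior anchored at one state does.

The results concern the joint density of the window and do not say that the covariance of a single pose is inconsistent. The value $V$ is exact for pairwise densities and is a lower bound for Gaussians in minimal errors. Finding the optimum in that smaller class, and measuring the loss on real data, remain open.

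## References

Amari, S. 2001. Information geometry on hierarchy of probability distributions. *IEEE Transactions on Information Theory* 47(5).

Ásgeirsson, L. 1937. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Mathematische Annalen* 113.

Barrau, A.; and Bonnabel, S. 2016. An EKF-SLAM algorithm with consistency properties. arXiv:1510.06263.

Carlevaris-Bianco, N.; and Eustice, R. M. 2013. Generic factor-based node marginalization and edge sparsification for pose-graph SLAM. In *ICRA*.

Cohen, M.; Korotkine, V.; and Forbes, J. R. 2026. Observability and consistency analysis for visual-inertial navigation with anchored feature parameterizations. arXiv:2606.19307.

Dempster, A. P. 1972. Covariance selection. *Biometrics* 28(1).

Dong-Si, T.-C.; and Mourikis, A. I. 2011. Motion tracking with fixed-lag smoothing: Algorithm and consistency analysis. In *ICRA*.

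Huai, J.; Lin, Y.; Zhuang, Y.; and Shi, M. 2021. Consistent right-invariant fixed-lag smoother with application to visual inertial SLAM. In *AAAI*. arXiv:2102.08596.

Huang, G. P.; Mourikis, A. I.; and Roumeliotis, S. I. 2010. Observability-based rules for designing consistent EKF SLAM estimators. *International Journal of Robotics Research* 29(5).

Lisus, D.; Cohen, M.; and Forbes, J. R. 2023. Know what you don't know: Consistency in sliding window filtering with unobservable states applied to visual-inertial SLAM. *IEEE Robotics and Automation Letters* 8(6).

Liu, H.; Chen, M.; Zhang, G.; Bao, H.; and Bao, Y. 2018. ICE-BA: Incremental, consistent and efficient bundle adjustment for visual-inertial SLAM. In *CVPR*.

Long, A. W.; Wolfe, K. C.; Mashner, M. J.; and Chirikjian, G. S. 2012. The banana distribution is Gaussian: A localization study with exponential coordinates. In *RSS*.

Mangelson, J. G.; Ghaffari, M.; Vasudevan, R.; and Eustice, R. M. 2020. Characterizing the uncertainty of jointly distributed poses in the Lie algebra. *IEEE Transactions on Robotics* 36(5).

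Mazuran, M.; Burgard, W.; and Tipaldi, G. D. 2016. Nonlinear factor recovery for long-term SLAM. *International Journal of Robotics Research* 35.

Schneidman, E.; Still, S.; Berry, M. J.; and Bialek, W. 2003. Network information and connected correlations. *Physical Review Letters* 91.

Sibley, G.; Mei, C.; Reid, I.; and Newman, P. 2009. Adaptive relative bundle adjustment. In *RSS*.

Song, Y.; Zhao, L.; and Huang, S. 2024. Affine EKF: Exploring and utilizing sufficient and necessary conditions for observability maintenance to improve EKF consistency. arXiv:2412.10809.

van Est, W. T. 1953. Group cohomology and Lie algebra cohomology in Lie groups. *Indagationes Mathematicae* 15.

---

# Supplementary Material

We prove the following assertions.

- Limits of pairwise costs have closed skew Hessian blocks (Section A).
- Given those blocks, a Gaussian is the best approximation (Section B).
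- The limiting loss is (2), and it vanishes exactly under (3) (Section C).
- Corollary 1, Theorem 2 and Proposition 1 follow (Section D).

Let $\mathcal S$ be the space of symmetric $M\times M$ matrices whose only nonzero blocks are antisymmetric $(y_i,y_j)$ blocks with $i\ne j$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Knowing $\Pi K$ is equivalent to knowing all $\omega_{ij}[K]$. Densities are written in the coordinates $(q,u)$, which changes them only by a constant factor.

## A. Constraints on Pairwise Costs

**Lemma 1.** Let $F_\sigma$ be sums of pairwise terms. Suppose that, along a sequence $\sigma\to0$, they are eventually integrable on each compact subset of $\Omega\times\mathbb R^M$ and converge as distributions to $F_0$. Then the forms $\omega_{ij}[\nabla_u^2F_0]$ are independent of $u$ and closed in $q$.

*Proof.* A mixed third difference of $F_\sigma$ in three distinct states vanishes almost everywhere. The corresponding distributional derivatives therefore vanish too.

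Write $\partial_a=\partial/\partial q^a$ and $\partial_{i,a}=\partial/\partial y_i^a$. In the original coordinates,
$$\sigma\frac{\partial}{\partial q_i^a}=\partial_{i,a}\quad(i\ge2),\qquad \sigma\frac{\partial}{\partial q_1^a}=\sigma\partial_a-\sum_{k\ge2}\partial_{k,a}.$$
Fix distinct $i,j\ge2$, and let $E$ be a first derivative in $(y_i,z_i)$. Apply the vanishing of third derivatives to the states $1,i,j$. The terms with $k\notin\{i,j\}$ vanish separately, which leaves
$$E\,\partial_{j,b}(\partial_{i,a}+\partial_{j,a})F_\sigma=\sigma E\,\partial_{j,b}\partial_aF_\sigma.\tag{8}$$

Take $E=\partial_{i,c}$ and antisymmetrize over $a,b,c$. The left side vanishes, because each of its terms is symmetric in two indices. Dividing by $\sigma$ shows that $\omega_{ij}[\nabla_u^2F_\sigma]$ is closed in $q$. This passes to the limit.

Next, antisymmetrize (8) over $a,b$ only and let $\sigma\to0$. This gives $E\,\omega_{ij}[\nabla_u^2F_0]=0$. The same argument applies to derivatives in $(y_j,z_j)$. Every remaining derivative in $u$, including those in $z_1$, belongs to a third state and also gives zero. ∎

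## B. Optimality of Gaussians

For $B\in\mathcal S$, the set $\{K\succ0:\Pi K=B\}$ is nonempty, since it contains $B+cI$ for large $c$. The function $D(\Lambda,\cdot)$ has a positive definite Hessian and diverges at the boundary of the positive definite cone and at infinity. It therefore has a unique minimizer $K(\Lambda,B)$ on this set.

The minimizer depends smoothly on $(\Lambda,B)$ by the implicit function theorem. Its first-order condition is $K^{-1}-\Lambda^{-1}\in\mathcal S$. The same reasoning gives a unique, smoothly varying minimizer in the definition of $\kappa$. The function $\kappa$ is consequently smooth, and it is also convex and coercive.

We use the theorem of Ásgeirsson (1937) in the following form. Suppose $U\in C^2(\mathbb R^M\times\mathbb R^M)$ has equal Laplacians in its two arguments. Then, for each $r$, the mean of $U(\alpha,0)$ over $|\alpha|=r$ equals the mean of $U(0,\alpha')$ over $|\alpha'|=r$. No growth condition is required.

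**Lemma 2.** Let $F\in C^2(\mathbb R^M)$ be bounded below, with $\int e^{-F}=1$ and $\Pi\nabla^2F\equiv B$. Then
$$\mathrm{KL}\big(\mathcal N(0,\Lambda^{-1})\,\|\,e^{-F}\big)\ge D\big(\Lambda,K(\Lambda,B)\big).$$

*Proof.* Put $K=K(\Lambda,B)$ and $\Delta=K^{-1}-\Lambda^{-1}\in\mathcal S$. Then
$$\operatorname{tr}(\Delta\nabla^2F)\equiv\operatorname{tr}(\Delta B)=\operatorname{tr}(\Delta K)=M-\operatorname{tr}(\Lambda^{-1}K)=:c .$$
The eigenvalues of $\Lambda^{1/2}\Delta\Lambda^{1/2}$ exceed $-1$. Splitting this matrix into its positive and negative parts gives
$$\Lambda^{-1}=S+\Delta_-,\qquad K^{-1}=S+\Delta_+,\qquad S\succ0,\quad\Delta_\pm\succeq0 .$$

For fixed $u$, the function
$$U(\alpha,\alpha')=F\big(u+\Delta_+^{1/2}\alpha+\Delta_-^{1/2}\alpha'\big)-\frac{c|\alpha|^2}{2M}$$
has equal Laplacians in $\alpha$ and $\alpha'$. Apply Ásgeirsson's theorem. Average over $r$ distributed as the norm of a standard Gaussian vector in $\mathbb R^M$, and then over $u\sim\mathcal N(0,S)$. Since $F$ is bounded below, Tonelli's theorem gives
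$$\mathbb E_{\mathcal N(0,K^{-1})}F=\mathbb E_{\mathcal N(0,\Lambda^{-1})}F+c/2 .$$
By Gibbs' inequality, the left side is at least the entropy of $\mathcal N(0,K^{-1})$. Subtracting the entropy of $\mathcal N(0,\Lambda^{-1})$ shows that the divergence is at least
$$-\tfrac12\log\det(\Lambda^{-1}K)-c/2=D(\Lambda,K).\qquad∎$$

## C. Proof of Theorem 1

### C.1. Lower Bound

Take a sequence $\sigma\to0$ and pairwise densities $e^{-F_\sigma}$ whose divergences $\ell_\sigma$ from $p_\sigma$ converge to $\ell<\infty$. We show that $\ell\ge V$.

**Compactness.** Put $h_\sigma=F_\sigma+\log p_\sigma$ where $p_\sigma>0$. We have $\int p_\sigma e^{-h_\sigma}\le1$, and $x^2\le e^x$ for $x\ge0$. Therefore
$$\int p_\sigma(h_\sigma^-)^2\le1,\qquad\int p_\sigma h_\sigma^+\le\ell_\sigma+1.\tag{9}$$
Since $p_\sigma\to p>0$ locally uniformly, the functions $F_\sigma$ are eventually bounded in $L^1$ on each compact set. A subsequence converges to a distribution $F_0$, to which Lemma 1 applies.

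**Smoothing.** Fix $\delta\in(0,1)$. Let $k$ be a smooth probability density on $\mathbb R^{d+M}$, supported in the ball of radius $\varepsilon$. For $a,b\in(0,1)$, define
$$\tilde F_\sigma(q,u)=\int F_\sigma(bq+v,\ au+v')\,k(v,v')\,dv\,dv'.$$
For small $\varepsilon$, convexity keeps $bq+v$ in a compact subset of $\Omega$ for all $q$ near $\bar\Omega$.

Let $p'$ be the density of $(bq+v,au+v')$ for independent $(q,u)\sim p$ and $(v,v')\sim k$. Choose first $a$ close to $1$, then $b$ close to $1$, and then $\varepsilon$ small, so that
$$a^{-M}b^{-d}\le1+\delta,\qquad p'\le(1+\delta)p.\tag{10}$$
To justify the second inequality, put $q'=(q-v)/b$. Uniformly for $q,q'\in\Omega$, the ratios $\rho(q')/\rho(q)$ and $\det\Lambda(q')/\det\Lambda(q)$ are close to $1$, and $\Lambda(q')\succeq a\Lambda(q)$. The Gaussian exponent is then controlled by
$$\frac{|u-v'|^2_{\Lambda(q')}}{a^2}\ \ge\ \frac{|u-v'|^2_{\Lambda(q)}}{a}\ \ge\ |u|^2_{\Lambda(q)}-\frac{|v'|^2_{\Lambda(q)}}{1-a},$$
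where $|u|_\Lambda^2=u^\top\Lambda u$.

The functions $\tilde F_\sigma$ converge pointwise to a smooth function $\tilde F$, the corresponding smoothing of $F_0$. Convolution and the two dilations preserve the conclusions of Lemma 1. Hence
$$\Pi\nabla_u^2\tilde F=B(q),$$
where $B$ is smooth near $\bar\Omega$ and its forms are closed.

Jensen's inequality gives $e^{-\tilde F_\sigma}\le\sup k$ and $\int_{\Omega\times\mathbb R^M} e^{-\tilde F_\sigma}\le a^{-M}b^{-d}$. Thus $\tilde F$ is bounded below, and Fatou's lemma gives
$$\int_{\Omega\times\mathbb R^M}e^{-\tilde F}\le1+\delta.\tag{11}$$

**The cost of smoothing.** Let $p_R$ be $p$ conditioned on $|u|\le R$, and form $p_R'$ from it as above. The density $p'_R$ has compact support in $\Omega\times\mathbb R^M$. By (10), for large $R$ and then small $\sigma$,
$$\gamma:=p'_R/p_\sigma\le1+2\delta .$$
Since $\int p_\sigma\gamma=1$, we have $\int p_\sigma(\gamma-1)^2\le2\delta$. Together with (9), the Cauchy–Schwarz inequality gives
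$$\int p'_Rh_\sigma\le\ell_\sigma+2\delta(\ell_\sigma+1)+\sqrt{2\delta}.$$

Now use the identity $\int p_R\tilde F_\sigma=\int p'_R(h_\sigma-\log p_\sigma)$. Let $\sigma\to0$, using Fatou's lemma on the left, and then let $R\to\infty$. This yields
$$\int p\tilde F\le\ell-\int p'\log p+O(\sqrt\delta).$$
By (10) and Cauchy–Schwarz, $|\int(p'-p)\log p|\le\sqrt\delta\,\|\log p\|_{L^2(p)}$. In view of (11), the probability density proportional to $e^{-\tilde F}$ has divergence at most $\ell+O(\sqrt\delta)$ from $p$. The implied constant depends only on $\ell$ and $p$.

**Reduction to Gaussians.** By the chain rule, this divergence is at least the $\rho$-average of the conditional divergences given $q$. Lemma 2 applies for almost every $q$, so
$$\int\rho(q)\,D\big(\Lambda(q),K(\Lambda(q),B(q))\big)\,dq\le\ell+O(\sqrt\delta).$$
The field $K(\Lambda(q),B(q))$ is admissible. Letting $\delta\to0$ gives $V\le\ell$.

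### C.2. Upper Bound

Let $K$ be admissible. The Poincaré lemma gives 1-forms $A_{ij}$ with $dA_{ij}=\omega_{ij}[K]$ near $\bar\Omega$. Extend $K$ and $A_{ij}$ smoothly with compact support. We approximate $\frac12u^\top K(q)u$ by a pairwise function.

Terms that involve $x_1$ and at most one other state are kept unchanged. For $2\le i<j$, consider the remaining terms, with $C$ denoting the relevant coefficient block.

- In $z_i^\top Cz_j$, evaluate $C$ at $q_i$ instead of $q_1$.
- Write $z_i^\top Cy_j=z_i^\top Cy_i+z_i^\top C(y_j-y_i)$, and evaluate the last coefficient at $q_i$. Treat $y_i^\top Cz_j$ in the same way.
- For the symmetric part $C$ of $K_{ij}$, write
$$2y_i^\top Cy_j=y_i^\top Cy_i+y_j^\top Cy_j-(y_j-y_i)^\top C(y_j-y_i),$$
and evaluate the last coefficient at $q_i$.
- Replace the skew term $\frac12y_i^\top\omega_{ij}[K]\,y_j$ by the integral along three straight segments,
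$$\sigma^{-2}\Big(\int_{q_1}^{q_i}A_{ij}+\int_{q_i}^{q_j}A_{ij}+\int_{q_j}^{q_1}A_{ij}\Big).$$

Each resulting term involves at most two states. Call the sum $Q_\sigma$. Lipschitz continuity of the coefficients and Stokes' theorem give
$$\big|Q_\sigma-\tfrac12u^\top K(q)u\big|\le C_0\sigma|u|^3\qquad(q\in\Omega,\ u\in\mathbb R^M).$$

For $q\in\Omega$, define the pairwise cost
$$F_\sigma=-\log\rho(q)-\tfrac12\log\det\frac{K(q)}{2\pi}+Q_\sigma+\sigma\sum_{m=1}^Mu_m^4,$$
and set $F_\sigma=\infty$ otherwise. For any $c>0$, we have $C_0\sigma|u|^3\le c|u|^2+C_0^2\sigma^2|u|^4/(4c)$. The quartic term therefore ensures $F_\sigma\ge c'|u|^2-C'$ for small $\sigma$, with fixed $c'>0$.

Dominated convergence gives $\int e^{-F_\sigma}\to1$. With the tail bound in Assumption 1, it also gives
$$\int p_\sigma(F_\sigma+\log p_\sigma)\to\int\rho\,D(\Lambda(q),K(q))\,dq .$$
If the chart is a proper subset of $\mathbb R^d$, restricting each state to it keeps the density pairwise and does not increase the divergence. Taking the infimum over $K$ proves (2).

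### C.3. When the Loss Vanishes

If $\Lambda(q)$ is admissible, then $V=0$. Conversely, suppose $V=0$. Convexity and the positive definite Hessian of $D$ give, uniformly on $\bar\Omega$,
$$D(\Lambda(q),K)\ge c\min\big(|K-\Lambda(q)|,\ |K-\Lambda(q)|^2\big).$$
A minimizing sequence therefore converges to $\Lambda(q)$ in $L^1(\Omega)$, and closedness passes to the limit.

By (1), the forms $\omega_{ij}[\Lambda(q)]$ are left invariant. The exterior derivative of a left invariant 2-form is the negative of the left side of (3). This completes the proof. ∎

## D. Consequences

### D.1. Proof of Corollary 1

Every antisymmetric matrix occurs as $\omega_{23}[\Lambda]$ for some $\Lambda\succ0$. We must therefore decide when
$$[\xi,\zeta]\wedge\nu+[\zeta,\nu]\wedge\xi+[\nu,\xi]\wedge\zeta=0\tag{12}$$
holds identically. It does if $\mathfrak g$ is abelian or $d\le2$.

Let $d\ge3$ and $\chi(\xi)=\operatorname{tr}\operatorname{ad}_\xi$. Put $\nu=e_k$ in (12), contract with the dual basis vector $e^k$, and sum over $k$. This gives
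$$(3-d)[\xi,\zeta]+\chi(\zeta)\xi-\chi(\xi)\zeta=0.\tag{13}$$

For $d=3$, equation (13) says that $\chi=0$. It is also equivalent to (12). Indeed, (12) is then a single bivector equation, and (13) on basis pairs gives its three contractions.

For $d\ge4$, taking the trace of (13) in $\zeta$ gives $(4-2d)\chi(\xi)=0$. Hence $\chi=0$, and (13) shows that $\mathfrak g$ is abelian. ∎

### D.2. Proof of Theorem 2

For a field $K(\psi)$ that does not depend on $t$, closedness says exactly that $b[K(\psi)]$ is constant. Since $b[\Lambda(q)]=R_\psi b[\Lambda]$, part 1 follows from Section C.3.

For part 2, write $\Lambda(\psi)=\Lambda(q)$. Changing variables by $T(q)$ gives
$$\min_{b[K]=\beta}D(\Lambda(\psi),K)=\kappa(R_\psi^\top\beta).$$
For fixed $\beta$, the minimizers form an admissible field independent of $t$. Thus $V_L\le V_\infty$. The minimum in (4) exists because $\kappa$ is coercive.

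For the reverse inequality, choose admissible fields $K_L$ with objective at most $V_L+1/L$. We have $D(\Lambda(\psi),K)\ge c|K|-C$, and $\rho_0$ is bounded below. Hence the average of $|K_L|$ over $\Omega$ is bounded as $L\to\infty$.

Fix $\delta>0$, and take a smooth probability density $\phi$ compactly supported in $(-1,1)^3$ with $\phi\le(1+\delta)/8$. Put
$$\bar K_L(\psi)=\int K_L(\psi,L\tau)\,\phi(\tau)\,d\tau .$$
For translation indices $a,b$, closedness gives $\partial_\psi\omega^{ab}=-\partial_a\omega^{b\psi}-\partial_b\omega^{\psi a}$. Integration by parts in $\tau$ shows that $b[\bar K_L(\psi)]$ has total variation $O(1/L)$ in $\psi$. It is also bounded in $L^1$. Every sequence $L\to\infty$ therefore has a subsequence along which it converges uniformly to a constant $\beta$.

Convexity and nonnegativity of $D$ give
$$\int\rho_0\,\kappa\big(R_\psi^\top b[\bar K_L(\psi)]\big)\,d\psi\le\int\rho_0\,D(\Lambda(\psi),\bar K_L)\,d\psi\le(1+\delta)(V_L+1/L).$$
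Passing to the limit gives $V_\infty\le(1+\delta)\liminf V_L$. Letting $\delta\to0$ proves (4).

For part 3, the uniform average of $R_\psi^\top\beta$ is the vertical part of $\beta$. By Jensen's inequality, replacing $\beta$ by this part does not increase the integral in (4). Vertical vectors are fixed by $R_\psi$, which gives (5). ∎

### D.3. Proof of Proposition 1

Take pairwise densities $e^{-F_\sigma}$ with divergences $\ell_\sigma\to0$, and define $h_\sigma$ as in Section C.1. Pinsker's inequality gives
$$\int p_\sigma h_\sigma^-\le\int(e^{-F_\sigma}-p_\sigma)^+\to0 .$$
Hence $\int p_\sigma|h_\sigma|\to0$, and $F_\sigma\to-\log p$ in $L^1$ on compact sets.

The mixed third derivative in $f$, $x_j$ and $x_1$ vanishes. As in (8), this gives
$$\partial_f\,\partial_{j,b}(\sigma\partial_a-\partial_{j,a})F_\sigma=0,$$
where $\partial_f$ is taken in the rescaled variable. Antisymmetrize over $a,b$, divide by $\sigma$, and pass to the limit. Each row of $\Lambda_{fy_j}\Theta(q)$ is then a closed 1-form. A left invariant 1-form $\alpha$ satisfies $d\alpha(\xi,\zeta)=-\alpha([\xi,\zeta])$, so each row of $\Lambda_{fy_j}$ vanishes on $[\mathfrak g,\mathfrak g]$. ∎
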